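# Robust Classical-Quantum Coding and the Weak Sphere-Packing Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical-quantum channel has two sphere-packing exponents. Dalai's is the reliability function at high rates. Winter's can be larger and has been regarded as a loose bound. We show that it answers a different question. A code of length $n$ is required to work on every output state dominated by $e^{n\kappa}$ times the nominal one. For finite input alphabets, finite-dimensional outputs and rates above the log-Euclidean Rényi capacity of order $1/2$, we determine the optimal error exponent for every $\kappa\ge0$. It is a single-letter expression in the $\alpha$-$z$ Rényi divergences. It equals Dalai's exponent at $\kappa=0$ and reaches zero when $\kappa$ equals Winter's exponent, beyond which the error tends to one. If the supports of the output states intersect pairwise trivially, Winter's exponent is this threshold at every rate, except possibly the rate where it becomes infinite. For cyclically symmetric channels with full-rank noncommuting outputs, it remains the threshold on an interval below its critical rate.

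## 1. Introduction

At rates $R$ below capacity, the error probability of a good code decays exponentially with the blocklength $n$, and the sphere-packing bound limits the exponent. Classically this bound has two equivalent forms, due to Shannon, Gallager and Berlekamp [1] and to Haroutunian [2]. Dalai [3] extended the first to classical-quantum (c-q) channels $x\mapsto W_x$, and Winter [4] extended the second. The two extensions differ [5]. Cheng, Hsieh and Tomamichel [6] brought them into the common form

$$
E_{\rm sp}(R)=\sup_P\sup_{0<\alpha<1}\frac{1-\alpha}{\alpha}\big(I_\alpha(P)-R\big),\qquad
\widetilde E_{\rm sp}(R)=\sup_P\sup_{0<\alpha<1}\frac{1-\alpha}{\alpha}\big(I^\flat_\alpha(P)-R\big).\tag{1}
$$

Here $I_\alpha$ and $I_\alpha^\flat$ are the Augustin informations of the Petz and log-Euclidean Rényi divergences. They called these the *strong* and *weak* exponents, and derived $E_{\rm sp}\le\widetilde E_{\rm sp}$ from the Golden–Thompson inequality.

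The strong exponent has since been proved achievable above the critical rate by Renes [7], Li and Yang [8], and Cheng and Liu [9]. The weak exponent therefore looks like the product of a lossy proof. We ask whether it is instead the exact answer to a question that coincides with the reliability question for classical channels.

Our candidate is robustness. When the codeword $\mathbf x$ is sent, let the receiver obtain an arbitrary state

$$\tau\le e^{n\kappa}W_{\mathbf x}.\tag{2}$$

This state may be entangled across channel uses, and it may depend on the code and the message. The states (2) are exactly those obtained by conditioning on an event of probability at least $e^{-n\kappa}$ in a purifying environment.

For a classical channel and a deterministic decoder, (2) turns an error probability $\epsilon$ into $\min\{1,e^{n\kappa}\epsilon\}$. The largest $\kappa$ that a classical code tolerates is thus its error exponent. For c-q channels these two quantities separate.

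Let $\epsilon^*(n,R,\kappa)$ be the optimal error under (2). Our main result (Theorem 5) states that, for $R>C^\flat_{1/2}:=\max_PI^\flat_{1/2}(P)$ and every $\kappa\ge0$,

$$
\lim_{n\to\infty}-\frac1n\log\epsilon^*(n,R,\kappa)
=\sup_P\ \sup_{0<\alpha<1,\ z\ge1}\ \frac{\alpha}{\alpha+z-1}\left(\frac{1-\alpha}{\alpha}\big(I_{\alpha,z}(P)-R\big)-\kappa\right).\tag{3}
$$

Here $I_{\alpha,z}$ is the Augustin information of the $\alpha$-$z$ Rényi divergence [10]. As a function of $\kappa$, the right-hand side is a convex curve that starts at height $E_{\rm sp}(R)$ and reaches zero at $\kappa=\widetilde E_{\rm sp}(R)$. The two exponents in (1) are the two intercepts of one trade-off.

Table 1 lists the cases in which we prove that $\widetilde E_{\rm sp}(R)$ is the threshold in $\kappa$. The first row covers an interval of rates below capacity unless $\widetilde E_{\rm sp}$ is infinite at all of them.

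| Channel | Rates | Result |
|---|---|---|
| Arbitrary | $R>C^\flat_{1/2}$ | Formula (3) and the threshold (Theorems 5, 9) |
| Supports intersect pairwise trivially | All but at most one | The threshold (Theorem 9) |
| Symmetric, full rank, noncommuting | All above a rate smaller than the critical rate of $\widetilde E_{\rm sp}$ | The threshold (Theorem 12) |

*Table 1. Scope of the results.*

To our knowledge, coding under (2) has not been studied. The bounds of [7, 8, 9] give the exponent $E_{\rm sp}(R)-\kappa$ at high rates. This is the $z=1$ part of (3), and it is vacuous for $\kappa\ge E_{\rm sp}(R)$. Codes for compound channels [11, 12] withstand memoryless perturbations whose conditional relative entropy is below the weak exponent, but those theorems concern product states only. Jammers who know the codeword are treated in [13], with product outputs and a secret key.

The $\alpha$-$z$ divergences have an operational meaning in large-sample majorization of flat states, found by Verhagen, Tomamichel and Haapasalo [14], who also express them through angles between subspaces. Another classical coincidence that fails for c-q channels, between universal and channel-aware reliability, is studied in [15].

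Our main tool refines the Nussbaum–Szkoła distributions [16] by retaining the individual principal angles between eigenspaces. The converse follows from one well-chosen angle. For achievability, we delete all small overlaps with an operator that is exponentially close to the identity, and apply the one-shot bound of [9] to the deformed channel. At lower rates we combine this deformation with Li's ordering of eigenspaces [17], sequential measurement [18] and expurgation [19].

Section 2 fixes notation. Section 3 relates (3) to the two exponents, and Section 4 proves (3). Sections 5 and 6 treat the threshold, and Section 7 concludes.

## 2. Notation and Preliminaries

Throughout, $\mathcal X$ is finite, $d=\dim\mathcal H<\infty$, and $W:\mathcal X\to\mathcal S(\mathcal H)$ is a c-q channel of capacity $C_W$. We write $W_{\mathbf x}=W_{x_1}\otimes\dots\otimes W_{x_n}$. Powers of positive operators are taken on their supports, and $\rho\ll\sigma$ denotes inclusion of supports. Schatten norms are written $\|\cdot\|_p$ and the operator norm $\|\cdot\|$.

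We always put $s=(1-\alpha)/\alpha$. The notation $u_n\preceq v_n$ means $u_n\le e^{o(n)}v_n$, uniformly in the words and eigenvalues involved.

### 2.1. Information Quantities and Exponents

For $0<\alpha<1$ and $z\ge1$, define

$$
Q_{\alpha,z}(\rho\|\sigma)=\big\|\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac{\alpha}{2z}}\big\|_{2z}^{2z},\qquad
D_{\alpha,z}=\frac{\log Q_{\alpha,z}}{\alpha-1},\qquad
I_{\alpha,z}(P)=\min_{\sigma\in\mathcal S(\mathcal H)}\sum_xP(x)D_{\alpha,z}(W_x\|\sigma).
$$

Then $I_\alpha=I_{\alpha,1}$. The quantities $D_\alpha^\flat$ and $I_\alpha^\flat$ are built in the same way from

$$Q^\flat_\alpha(\rho\|\sigma)=Q_{\alpha,\infty}(\rho\|\sigma):=\lim_{\eta\downarrow0}\operatorname{Tr}e^{\alpha\log(\rho+\eta)+(1-\alpha)\log(\sigma+\eta)}.$$

For another channel $V$, let $D(V\|W|P)=\sum_xP(x)D(V_x\|W_x)$, and let $I(P,V)=\min_\sigma D(V\|\sigma|P)$ be its Holevo information. Winter's exponent for the composition $P$ is

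$$\widetilde E_{\rm sp}(R,P)=\min\{D(V\|W|P):I(P,V)\le R\}.$$

The following facts are known; see Appendix A.

**Lemma 1.** *Let $\rho,\sigma$ be states, $0<\alpha<1$, $z\ge1$ and $R>0$.*

*(a) $Q_{\alpha,z}(\rho\|\sigma)$ lies in $[0,1]$. It is continuous, multiplicative under tensor products, and concave in $\sigma$.*

*(b) As $z\uparrow\infty$, we have $Q_{\alpha,z}\downarrow Q_\alpha^\flat$ and $I_{\alpha,z}(P)\uparrow I_\alpha^\flat(P)$.*

*(c) $sD^\flat_\alpha(\rho\|\sigma)=\min_\tau\{D(\tau\|\rho)+sD(\tau\|\sigma)\}$. Moreover,*

$$
sI^\flat_\alpha(P)=\min_V\{D(V\|W|P)+sI(P,V)\},\qquad
\widetilde E_{\rm sp}(R,P)=\sup_{0<\alpha<1}s\big(I_\alpha^\flat(P)-R\big).\tag{4}
$$

We denote the right-hand side of (3) by $E^\kappa_{\rm sp}(R)$. Restricting to $\alpha\ge1/2$ in $E_{\rm sp}^\kappa$ and $\widetilde E_{\rm sp}$ defines the random coding exponents $E^\kappa_{\rm r}$ and $\widetilde E_{\rm r}$.

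All these exponents are nonnegative, convex and nonincreasing in $R$. Each is therefore continuous in the interior of the interval where it is finite. Put

$$R_\infty=\inf\{R>0:E_{\rm sp}(R)<\infty\},\qquad \widetilde R_\infty=\inf\{R>0:\widetilde E_{\rm sp}(R)<\infty\}.$$

### 2.2. Robust Testing and Coding

For a test $0\le T\le\mathbb 1$, a state $\rho$ and $K\ge1$, define

$$\mathsf e_K(T;\rho)=\max\{\operatorname{Tr}[\tau(\mathbb 1-T)]:\ \tau\text{ a state},\ \tau\le K\rho\}.$$

A code consists of words $\mathbf x_1,\dots,\mathbf x_M\in\mathcal X^n$ and a POVM $\{\Pi_m\}$. With $K=e^{n\kappa}$, the error of message $m$ is $\epsilon_m=\mathsf e_K(\Pi_m;W_{\mathbf x_m})$. We let $\epsilon^*(n,R,\kappa)$ be the infimum of $\frac1M\sum_m\epsilon_m$ over codes with $M\ge e^{nR}$. No shared randomness is allowed.

### 2.3. Principal Angles and Permutation Symmetry

For positive semidefinite $\rho$ and $\sigma$, write the spectral decompositions

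$$\rho=\sum_{a>0}aA_a,\qquad \sigma=\sum_{b>0}bB_b,\qquad A_aB_bA_a=\sum_{w>0}wJ_{abw}.$$

We call $(a,b,w)$ a *cell* of $(\rho,\sigma)$, with *multiplicity* $N=\operatorname{Tr}J_{abw}$. The number $w$ is the squared cosine of a principal angle between two eigenspaces. The Nussbaum–Szkoła distributions retain only the sums $\sum_wNw$.

Let $\mathcal A_{\mathbf x}$ be the algebra of operators on $\mathcal H^{\otimes n}$ that commute with the permutations fixing $\mathbf x$. It is a tensor product of symmetric powers of the $d\times d$ matrices, so its dimension is at most

$$L:=(n+1)^{d^2|\mathcal X|}.$$

A self-adjoint element of $\mathcal A_{\mathbf x}$ has at most $L$ distinct eigenvalues. A pair in $\mathcal A_{\mathbf x}$ thus has at most $L^3$ cells.

**Lemma 2.** *Extend the formula for $Q_{\alpha,z}$ to $\alpha\in\mathbb R$ and $z\ge1/2$. For all $a,b$,*

$$a^\alpha b^{1-\alpha}\|B_bA_a\|_{2z}^{2z}=\sum_wNa^\alpha b^{1-\alpha}w^z\le Q_{\alpha,z}(\rho\|\sigma).\tag{5}$$

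*If $\rho,\sigma\in\mathcal A_{\mathbf x}$, then also*

$$Q_{\alpha,z}(\rho\|\sigma)\le L^{4z+1}\max_{\rm cells}Na^\alpha b^{1-\alpha}w^z.\tag{6}$$

*For any nonorthogonal states, $\log Q_{\alpha,z}(\rho\|\sigma)$ is convex in $(\alpha,z)$.*

*Proof.* Put $X=\sigma^{(1-\alpha)/2z}\rho^{\alpha/2z}=\sum_{a,b}B_bXA_a$. Inequality (5) says that $\|B_bXA_a\|_{2z}\le\|X\|_{2z}$. The triangle inequality over at most $L^2$ blocks, each with at most $L$ cells, gives (6). Applied to $(\rho^{\otimes n},\sigma^{\otimes n})$, the two bounds show that $\log Q_{\alpha,z}(\rho\|\sigma)$ is a limit of maxima of affine functions. ∎

Write the Schur–Weyl decomposition as $\mathcal H^{\otimes n}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal K_\lambda$, with permutations acting on $\mathcal K_\lambda$. Let $\Gamma_\lambda$ project onto the summand $\lambda$, let $f_\lambda=\dim\mathcal K_\lambda$, and set

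$$\omega=\sum_\lambda f_\lambda^{-1}\Gamma_\lambda.$$

This is an unnormalized version of Hayashi's universal state [12]. It lies in every $\mathcal A_{\mathbf x}$. The next lemma is proved in Appendix B.

**Lemma 3.** *(a) If $X\ge0$ is permutation invariant and $0\le\alpha<1$, then $\|X\|_{1/\alpha}\le\operatorname{Tr}[X\omega^{1-\alpha}]$. For $\alpha=0$ the norm is the operator norm.*

*(b) Let $0<\alpha<1$ and $z\ge1$. If $\mathbf x$ has type $P_n$ and $P_n\to P$, then $Q_{\alpha,z}(W_{\mathbf x}\|\omega)\preceq e^{-n(1-\alpha)I_{\alpha,z}(P)}$.*

## 3. Relation to the Strong and Weak Exponents

**Proposition 4** (The Two Intercepts). *Let $R>0$ and $\kappa\ge0$.*

*(a) $E^0_{\rm sp}(R)=E_{\rm sp}(R)$.*

*(b) $E^\kappa_{\rm sp}(R)>0$ if and only if $\kappa<\widetilde E_{\rm sp}(R)$. Likewise, $E^\kappa_{\rm r}(R)>0$ if and only if $\kappa<\widetilde E_{\rm r}(R)$.*

*(c) If $R>C^\flat_{1/2}$, then $E^\kappa_{\rm r}(R)=E^\kappa_{\rm sp}(R)$ and $\widetilde E_{\rm r}(R)=\widetilde E_{\rm sp}(R)<\infty$.*

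*(d) $C^\flat_{1/2}<C_W$, unless $\widetilde E_{\rm sp}=\infty$ on $(0,C_W)$.*

*Proof.* (a) Taking $z=1$ gives $E^0_{\rm sp}\ge E_{\rm sp}$. Conversely, put $\alpha'=1-(1-\alpha)/z$. Hölder's inequality gives

$$\operatorname{Tr}[\rho^{\alpha'}\sigma^{1-\alpha'}]=\operatorname{Tr}\big[\rho^{1-\frac1z}\,\rho^{\frac\alpha{2z}}\sigma^{\frac{1-\alpha}z}\rho^{\frac\alpha{2z}}\big]\le Q_{\alpha,z}(\rho\|\sigma)^{1/z}.$$

Hence $I_{\alpha,z}\le I_{\alpha'}$. Since $\frac{1-\alpha}{\alpha+z-1}=\frac{1-\alpha'}{\alpha'}$, the reverse inequality follows.

(b) A term of (3) is positive exactly when $\kappa<s(I_{\alpha,z}(P)-R)$. Now apply Lemma 1(b).

(c) By (4), $I^\flat_\alpha(P)$ is nondecreasing in $\alpha$ and at most $C_W$. For $\alpha<1/2$ we thus have $I_{\alpha,z}(P)\le I^\flat_\alpha(P)<R$, so these orders contribute only negative terms. The remaining terms are bounded.

(d) Suppose $I^\flat_{1/2}(P)=C_W$ for some $P$. Let $V_x\ll W_x$ for all $x$, and put $V^t=(1-t)W+tV$. By (4) and convexity of $I(P,\cdot)$,

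$$C_W\le D(V^t\|W|P)+I(P,V^t)\le O(t^2)+(1-t)C_W+tI(P,V).$$

Letting $t\downarrow0$ gives $I(P,V)\ge C_W$. Hence $\widetilde E_{\rm sp}(R,P)=\infty$ for $R<C_W$. ∎

For $E_{\rm sp}(R)\le\kappa<\widetilde E_{\rm sp}(R)$, the exponent $E^\kappa_{\rm sp}(R)$ is positive, although neither $z=1$ nor $z\to\infty$ gives a positive value in (3). The intermediate values of $z$ are therefore needed.

## 4. Robust Sphere-Packing Bound

**Theorem 5** (Robust Error Exponent). *For every c-q channel and every $\kappa\ge0$,*

$$\liminf_{n\to\infty}-\frac1n\log\epsilon^*(n,R,\kappa)\ge E^\kappa_{\rm r}(R)\qquad(R>0),\tag{7}$$

$$\limsup_{n\to\infty}-\frac1n\log\epsilon^*(n,R,\kappa)\le E^\kappa_{\rm sp}(R)\qquad(R>R_\infty).\tag{8}$$

*In particular, (3) holds for all $R>C^\flat_{1/2}$.*

Section 4.1 prepares the converse, Section 4.2 constructs the deformation, and Section 4.3 proves the theorem.

### 4.1. Converse Bounds for Robust Hypothesis Testing

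**Lemma 6** (One-Shot Converse). *Let $\rho,\sigma$ be states and $T$ a test. If a cell of $(\rho,\sigma)$ satisfies $Nbw\ge4\operatorname{Tr}[\sigma T]$, then*

$$\mathsf e_K(T;\rho)\ge\tfrac14\min\{w,\,KNaw\}.$$

*Proof.* Let $e_1,\dots,e_N$ be an orthonormal basis of the range of $J=J_{abw}$. The vectors $e_i'=w^{-1/2}B_be_i$ are orthonormal, lie in the range of $B_b$, and satisfy $\langle e_i|e'_i\rangle=\sqrt w$. Hence

$$\sqrt w\le\|(\mathbb 1-T)e_i\|+\|Te_i'\|.$$

Squaring and summing gives $Nw\le2\operatorname{Tr}[J(\mathbb 1-T)]+2b^{-1}\operatorname{Tr}[\sigma T]$. Thus $\operatorname{Tr}[J(\mathbb 1-T)]\ge Nw/4$.

The operator $X=\min\{1/N,Ka\}J$ satisfies $X\le K\rho$ and $\operatorname{Tr}X\le1$. The segment from $X$ to $K\rho$ therefore contains a state $\tau$. Since $X\le\tau\le K\rho$, the claim follows. ∎

For fixed $P$, $\kappa\ge0$ and $R,\gamma>0$, define

$$
\ell(\alpha,z)=(1-\alpha)R+\alpha\kappa+(\alpha+z-1)\gamma,\qquad
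\Phi_\sigma(\alpha,z)=\ell(\alpha,z)+\sum_xP(x)\log Q_{\alpha,z}(W_x\|\sigma).
$$

**Proposition 7** (Robust Converse Hoeffding Bound). *Let $\sigma$ be a full-rank state with $\Phi_\sigma\ge c>0$ on $(0,1)\times[1,\infty)$. Along any sequence $n\to\infty$, let $\mathbf x\in\mathcal X^n$ have types converging to $P$, and let $T_n$ be tests with $\operatorname{Tr}[\sigma^{\otimes n}T_n]\preceq e^{-nR}$. Then*

$$\mathsf e_{e^{n\kappa}}(T_n;W_{\mathbf x})\ge e^{-n\gamma-o(n)}.$$

*Proof.* The operator $W_x^{\alpha/2z}\sigma^{(1-\alpha)/z}W_x^{\alpha/2z}$ is positive definite on the support of $W_x$. So $\Phi_\sigma$ is smooth on $\mathbb R\times(1/2,\infty)$.

On $\Delta=[0,1]\times[1,\infty)$ we have $Q_{\alpha,z}(W_x\|\sigma)\ge\lambda_{\min}(\sigma)$, so $\Phi_\sigma\to\infty$ as $z\to\infty$. Thus $\Phi_\sigma$ attains its minimum over $\Delta$ at some $u^\star$. Let $\phi$ be the affine function tangent to $\Phi_\sigma$ at $u^\star$. First-order optimality gives $\phi\ge c$ on $\Delta$. In particular,

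$$\phi(0,1)\ge c,\qquad\phi(1,1)\ge c,\qquad\partial_z\phi\ge0.\tag{9}$$

To each cell of $(W_{\mathbf x},\sigma^{\otimes n})$ attach the affine function

$$(\alpha,z)\mapsto\ell(\alpha,z)+\tfrac1n\log(Na^\alpha b^{1-\alpha}w^z).$$

By Lemma 2, the maximum of these functions converges pointwise to $\Phi_\sigma$ on $\mathbb R\times(1/2,\infty)$. Choose a cell whose function $\phi_n$ is largest at $u^\star$. Then $\phi_n(u^\star)\to\Phi_\sigma(u^\star)$, and for every $v\in\mathbb R^2$ and small $t>0$,

$$\limsup_n\,\langle\nabla\phi_n,v\rangle\le\frac{\Phi_\sigma(u^\star+tv)-\Phi_\sigma(u^\star)}t.$$

Letting $t\downarrow0$ for both $v$ and $-v$ shows that $\nabla\phi_n\to\nabla\phi$. Hence $\phi_n\to\phi$. For the chosen cells, (9) now reads

$$Nbw\ge e^{-n(R-c)-o(n)},\qquad e^{n\kappa}Naw\ge e^{-n(\gamma-c)-o(n)},\qquad w\ge e^{-n\gamma-o(n)}.$$

By the first inequality, Lemma 6 applies for large $n$. The other two give the claim. ∎

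### 4.2. Deleting Small Overlaps

Let $\delta>0$ satisfy $\zeta:=L^3\sqrt\delta\le1/2$. Using the cells of $(W_{\mathbf x},\omega)$, define

$$
S_{\mathbf x}=\mathbb 1-\sum_{\text{cells with }w\le\delta}B_bJ_{abw},\qquad
\widehat W_{\mathbf x}=\frac{S_{\mathbf x}W_{\mathbf x}S_{\mathbf x}^\dagger}{\operatorname{Tr}[S_{\mathbf x}W_{\mathbf x}S_{\mathbf x}^\dagger]}.
$$

Both are covariant under permutations of $\mathbf x$.

**Lemma 8** (Deformation). *Write $S=S_{\mathbf x}$. Then $\|S-\mathbb 1\|\le\zeta$. For every projection $G\le A_a$, every $0<\alpha<1$ and $z\ge1$, and every test $T$,*

$$\operatorname{Tr}[B_bSGS^\dagger]=\sum_{w>\delta}w\operatorname{Tr}[GJ_{abw}],\tag{10}$$

$$\operatorname{Tr}[\widehat W_{\mathbf x}^\alpha\omega^{1-\alpha}]\le4L^3\delta^{1-z}Q_{\alpha,z}(W_{\mathbf x}\|\omega),\tag{11}$$

$$\mathsf e_K(T;W_{\mathbf x})\le5K\operatorname{Tr}[\widehat W_{\mathbf x}(\mathbb 1-T)]+2\zeta^2.\tag{12}$$

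*Proof.* The norm bound follows from $\|B_bJ_{abw}\|=\sqrt w$. Since $B_bA_a=\sum_wB_bJ_{abw}$, we have $B_bSA_a=\sum_{w>\delta}B_bJ_{abw}$. Therefore $A_aS^\dagger B_bSA_a=\sum_{w>\delta}wJ_{abw}$, which gives (10).

Put $X=SW_{\mathbf x}S^\dagger$. Then $\frac14\le\operatorname{Tr}X\le\frac94$ and $\|S^{-1}\|\le2$. Hansen's inequality [20] states that $CX^\alpha C^\dagger\le(CXC^\dagger)^\alpha$ for every contraction $C$. With $C=S^{-1}/2$ it gives $X^\alpha\le4^{1-\alpha}SW_{\mathbf x}^\alpha S^\dagger$, and hence

$$\widehat W_{\mathbf x}^\alpha\le4SW_{\mathbf x}^\alpha S^\dagger.$$

By (10), the left-hand side of (11) is at most $4\sum Na^\alpha b^{1-\alpha}w$, summed over cells with $w>\delta$. For these cells $w\le\delta^{1-z}w^z$, so (5) gives (11).

Finally, let $\tau\le KW_{\mathbf x}$ be a state. Then $S\tau S^\dagger\le\frac94K\widehat W_{\mathbf x}$, and

$$\|\sqrt{\mathbb 1-T}\sqrt\tau\|_2\le\|\sqrt{\mathbb 1-T}\,S\sqrt\tau\|_2+\zeta.$$

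Squaring gives (12). ∎

The last term of (12) is not multiplied by $K$. This is why a code can tolerate values of $\kappa$ beyond its own error exponent.

### 4.3. Proof of Theorem 5

*Achievability.* We use the following bound of Cheng and Liu [9, Section 3]. For a finite ensemble of states $\rho_X$, an integer $M$ and $1/2\le\alpha\le1$, there are $M$ codewords from the ensemble and a POVM with average error at most $2M^s\operatorname{Tr}[(\mathbb E\rho_X^\alpha)^{1/\alpha}]$.

Fix $P$, $\alpha\in[1/2,1)$ and $z\ge1$ for which the corresponding term $\gamma$ of (3) is positive. Put $\delta=e^{-n\gamma}$ and $M=\lceil e^{nR}\rceil$. Choose types $P_n\to P$, and let $\mathbf X$ be uniform on the words of type $P_n$.

The operator $\mathbb E\widehat W_{\mathbf X}^\alpha$ is permutation invariant. By Lemma 3 and (11), some code for the deformed states has average error

$$
\widehat\epsilon\le2M^s\big(\mathbb E\operatorname{Tr}[\widehat W_{\mathbf X}^\alpha\omega^{1-\alpha}]\big)^{1/\alpha}
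\preceq\exp\Big\{-n\Big[s\big(I_{\alpha,z}(P)-R\big)-\frac{z-1}\alpha\gamma\Big]\Big\}=e^{-n(\kappa+\gamma)}.
$$

Use the same words and POVM on $W$. By (12), $\frac1M\sum_m\epsilon_m\le5e^{n\kappa}\widehat\epsilon+2\zeta^2\preceq e^{-n\gamma}$. This proves (7).

*Converse.* Let $R>R_\infty$ and $\gamma>E^\kappa_{\rm sp}(R)$. By Proposition 4(a), $E^\kappa_{\rm sp}\le E_{\rm sp}$, so $E^\kappa_{\rm sp}$ is continuous at $R$. Choose $c>0$ with $E^\kappa_{\rm sp}(R-2c)\le\gamma-2c$.

Consider codes along any sequence of blocklengths. At least half of the messages have error at most twice the average. Among these, at least $e^{nR}/(2(n+1)^{|\mathcal X|})$ share a type $P_n$. Pass to a subsequence with $P_n\to P$. For all $(\alpha,z)\in(0,1)\times[1,\infty)$, the choice of $c$ gives

$$\max_\sigma\Phi_\sigma(\alpha,z)=\ell(\alpha,z)-(1-\alpha)I_{\alpha,z}(P)\ge2c(1-\alpha)+2c(\alpha+z-1)\ge2c.$$

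By Lemmas 1 and 2, $e^{\Phi_\sigma(\alpha,z)}$ is continuous, quasiconcave in $\sigma$ and convex in $(\alpha,z)$. Sion's minimax theorem [21] provides a single state $\sigma'$ with $\Phi_{\sigma'}\ge2c$ on this whole domain. By concavity of $Q_{\alpha,z}$, the full-rank state $\sigma=e^{-c}\sigma'+(1-e^{-c})\mathbb 1/d$ satisfies $\Phi_\sigma\ge c$.

Since $\sum_m\operatorname{Tr}[\sigma^{\otimes n}\Pi_m]=1$, one of the selected messages has $\operatorname{Tr}[\sigma^{\otimes n}\Pi_m]\preceq e^{-nR}$. Proposition 7 gives $\epsilon_m\ge e^{-n\gamma-o(n)}$, and the average error is at least $\epsilon_m/2$. This proves (8).

The final assertion follows from Proposition 4(c), which also gives $R_\infty\le\widetilde R_\infty\le C^\flat_{1/2}$. ∎

## 5. The Weak Exponent as a Threshold

We say that $\widetilde E_{\rm sp}(R)$ *is the threshold at rate $R$* if $\epsilon^*(n,R,\kappa)$ tends to zero exponentially for $0\le\kappa<\widetilde E_{\rm sp}(R)$ and tends to one for $\kappa>\widetilde E_{\rm sp}(R)$.

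**Theorem 9** (Threshold). *Let $R>0$ and $R\ne\widetilde R_\infty$. Then $\widetilde E_{\rm sp}(R)$ is the threshold at rate $R$ in each of the following cases.*

*(i) $\widetilde E_{\rm r}(R)=\widetilde E_{\rm sp}(R)$. This includes all $R>C^\flat_{1/2}$.*

*(ii) $\operatorname{supp}W_x\cap\operatorname{supp}W_{x'}=\{0\}$ for all $x\ne x'$.*

**Example.** Let $|\psi_{\pm,j}\rangle=\sqrt{1-t_j}\,|0\rangle\pm\sqrt{t_j}\,|1\rangle$ with $0<t_2<t_1<1/2$. For probabilities $p_1,p_2>0$, let $W_\pm=\bigoplus_jp_j|\psi_{\pm,j}\rangle\langle\psi_{\pm,j}|$. This is a pure-state channel with a fading level $j$ known to the receiver, and it satisfies (ii).

The uniform input is optimal by symmetry. Dalai's formula [3] gives the first line below. Dephasing $j$ and symmetrizing $V$ in (4) gives the second, where $h$ is the binary entropy:

$$
\begin{aligned}
E_{\rm sp}(R)&=\sup_{s\ge0}\Big\{-\log\sum_jp_j\big(t_j^{1+s}+(1-t_j)^{1+s}\big)-sR\Big\},\\
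\widetilde E_{\rm sp}(R)&=\sup_{s\ge0}\Big\{-\log\sum_jp_je^{-sh(t_j)}-sR\Big\}.
\end{aligned}
$$

By Jensen's inequality, $E_{\rm sp}(R)<\widetilde E_{\rm sp}(R)<\infty$ for $h(t_2)<R<C_W$. Here the weak exponent governs the probability that fading lowers the capacity below $R$. The strong exponent also counts errors arising in the receiver's measurement, which conditioning on the environment cannot force.

### 5.1. A Strong Converse

The next argument adapts the auxiliary channel method of [2, 4].

**Proposition 10.** *If $R>\widetilde R_\infty$ and $\kappa>\widetilde E_{\rm sp}(R)$, then $\epsilon^*(n,R,\kappa)\to1$.*

*Proof.* By continuity, choose $\eta>0$ with $\widetilde E_{\rm sp}(R-3\eta)<\kappa-3\eta$. For each $P$ there are a channel $V$, with $V_x\ll W_x$ for all $x$, and a full-rank state $\sigma$ such that

$$D(V\|W|P)<\kappa-2\eta,\qquad D(V\|\sigma|P)<R-2\eta.$$

These inequalities persist near $P$. By compactness, finitely many pairs $(V^j,\sigma_j)$ serve all $P$.

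We use the asymptotic equipartition property [22, Section 6.4]. If $\rho\ll\rho'$, there are states $\rho_k\le e^{k(D(\rho\|\rho')+\eta/2)}\rho'^{\otimes k}$ with $\|\rho_k-\rho^{\otimes k}\|_1\to0$.

Given $\mathbf x$, take the pair $j$ serving its type, and apply this property to each letter occurring at least $\sqrt n$ times. The other letters cost a factor $e^{O(\sqrt n)}$. Uniformly in $\mathbf x$, the state $V^j_{\mathbf x}$ is then within trace distance $o(1)$ of a state below $e^{n\kappa}W_{\mathbf x}$, and also of a state below $e^{n(R-\eta)}\sigma_j^{\otimes n}$. For any code,

$$1-\epsilon_m\le e^{n(R-\eta)}\sum_j\operatorname{Tr}[\sigma_j^{\otimes n}\Pi_m]+o(1).$$

The average of the right-hand side over $m$ tends to zero. ∎

### 5.2. An Expurgated Bound

For $r\ge1$ and $z\in[1,\infty]$, define

$$
\Theta_{r,z}(P)=\min_\pi\big\{-\mathbb E_\pi\log Q_{1/2,z}(W_X\|W_{X'})+rI_\pi(X;X')\big\},
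$$

where $\pi$ ranges over joint distributions with both marginals equal to $P$. Put

$$\widetilde E_{\rm ex}(R,P)=\sup_{r\ge1}\{\Theta_{r,\infty}(P)-rR\}.$$

This is the log-Euclidean analogue of the constant composition expurgated exponent [23].

**Proposition 11.** *Let $R>0$. If $0\le\kappa<\min\{\widetilde E_{\rm sp}(R,P),\widetilde E_{\rm ex}(R,P)\}$ for some $P$, then $\epsilon^*(n,R,\kappa)\to0$ exponentially.*

The proof uses two known inequalities. Gao's union bound [18] states that, for projections $H_j$ and a unit vector $e$,

$$1-\|H_k\cdots H_1e\|^2\le4\sum_j\langle e|\mathbb 1-H_j|e\rangle.\tag{13}$$

The matrix Chernoff bound [24, Theorem 5.1.1] implies that, for independent random operators $0\le Y_j\le\theta\mathbb 1$ on $\mathcal H^{\otimes n}$,

$$\mathbb E\Big\|\sum_jY_j\Big\|\le2\Big\|\sum_j\mathbb EY_j\Big\|+\theta n\log d.\tag{14}$$

*Proof.* The objective defining $\Theta_{r,z}$ is lower semicontinuous in $\pi$ and increases with $z$ to its value at $z=\infty$. By compactness, $\Theta_{r,z}\uparrow\Theta_{r,\infty}$. With Lemma 1, we can therefore fix $\alpha\in(0,1)$, $r\ge1$, a finite $z\ge1$ and $\gamma>0$ such that

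$$
(1-\alpha)\big(I_{\alpha,z}(P)-R\big)\ge\alpha\kappa+(z+1)\gamma,\qquad
\Theta_{r,z}(P)-rR\ge\kappa+(z+1)\gamma.\tag{15}
$$

Put $K=e^{n\kappa}$, $\delta=e^{-n\gamma}$ and $M=\lceil e^{nR}\rceil$. All words below have type $P_n$, where $P_n\to P$. Their outputs have the same eigenvalues.

*Step 1: Decoding subspaces.* Call a cell of $(W_{\mathbf x},\omega)$ *light* if $KNa\le\delta$. Let $G_{\mathbf x,a}$ project onto the vectors in the range of $A_a$ that are orthogonal to the ranges of all light $J_{abw}$. Counting dimensions gives

$$K\operatorname{Tr}\Big[W_{\mathbf x}\Big(\mathbb 1-\sum_aG_{\mathbf x,a}\Big)\Big]\le L^3\delta.\tag{16}$$

If a cell is not light and has $w>\delta$, then (5), Lemma 3(b) and (15) give

$$(Nb)^{1-\alpha}\le K^\alpha\delta^{-\alpha-z}Q_{\alpha,z}(W_{\mathbf x}\|\omega)\preceq e^{-n(1-\alpha)(R+\gamma)}.$$

Put $T_{\mathbf x,a}=S_{\mathbf x}G_{\mathbf x,a}S_{\mathbf x}^\dagger$. By (10), only such cells contribute to $\operatorname{Tr}[T_{\mathbf x,a}\omega]$, and each contributes at most $Nb$. For $\mathbf X$ uniform on the type class, Lemma 3(a) with $\alpha=0$ yields

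$$\|\mathbb ET_{\mathbf X,a}\|\preceq\delta/M.\tag{17}$$

*Step 2: The decoder.* Draw $2M$ words independently and uniformly from the type class. We write the subscript $m$ for $\mathbf x_m$. Let $\widehat G_{m,a}$ be the support projection of $T_{m,a}$. Since $\|S_m-\mathbb 1\|\le\zeta\le1/2$ for large $n$, we have $\widehat G_{m,a}\le4T_{m,a}$.

The receiver measures the projections $\widehat G_{m,a}$ in order of decreasing $a$, with ties broken arbitrarily. It outputs the message of the first projection that accepts, or message $1$ if none does.

Let $e$ be a unit vector in the range of $G_{m,a}$. Since $S_me$ lies in the range of $\widehat G_{m,a}$, we have $\langle e|\mathbb 1-\widehat G_{m,a}|e\rangle\le\zeta^2$. Also,

$$\sum_{a'\ne a}\langle e|T_{m,a'}|e\rangle=\sum_{a'\ne a}\|G_{m,a'}(S_m^\dagger-\mathbb 1)e\|^2\le\zeta^2.$$

Thus (13) gives

$$
G_{m,a}(\mathbb 1-\Pi_m)G_{m,a}\le20\zeta^2G_{m,a}+16\sum_{a'\ge a}\sum_{m'\ne m}Y_{m'aa'},\qquad
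Y_{m'aa'}:=G_{m,a}T_{m',a'}G_{m,a}.\tag{18}
$$

*Step 3: Small and large interference.* Split each $Y=Y_{m'aa'}$ spectrally as $Y^{\rm lo}+Y^{\rm hi}$, where $Y^{\rm hi}$ collects the eigenvalues above $4\zeta^2$.

We have $Y=CC^\dagger$ with $C=G_{m,a}S_{m'}G_{m',a'}$, and $\|C-G_{m,a}G_{m',a'}\|\le\zeta$. So the rank of $Y^{\rm hi}$ is at most the number of singular values of $A_{m,a}A_{m',a'}$ above $\zeta$, where $A_{m,a}$ are the eigenprojections of $W_{\mathbf x_m}$. Using $\|Y\|\le9/4$, $\zeta^2\ge\delta$, $a\le\sqrt{aa'}$ and (5), we obtain

$$a\operatorname{Tr}Y^{\rm hi}\le3\delta^{-z}\sqrt{aa'}\,\|A_{m,a}A_{m',a'}\|_{2z}^{2z}\le3\delta^{-z}Q_{1/2,z}(W_{\mathbf x_m}\|W_{\mathbf x_{m'}}).\tag{19}$$

Let $G_{m,0}=\mathbb 1-\sum_{a>0}G_{m,a}$. The pinching inequality gives

$$\mathbb 1-\Pi_m\le(L+1)\sum_{a\ge0}G_{m,a}(\mathbb 1-\Pi_m)G_{m,a}.$$

Take the expectation in a state $\tau\le KW_{\mathbf x_m}$. Bound the term $a=0$ by (16) and the others by (18). Since $Y^{\rm hi}$ is supported in the range of $A_{m,a}$, we have $\operatorname{Tr}[\tau Y^{\rm hi}]\le Ka\operatorname{Tr}Y^{\rm hi}$. With (19), this yields

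$$\epsilon_m\preceq\delta+\Lambda_m+K\delta^{-z}Z_m,\tag{20}$$

where

$$\Lambda_m=\sum_{a\le a'}\Big\|\sum_{m'\ne m}Y^{\rm lo}_{m'aa'}\Big\|,\qquad Z_m=\sum_{m'\ne m}Q_{1/2,z}(W_{\mathbf x_m}\|W_{\mathbf x_{m'}}).$$

*Step 4: Expurgation.* Given $\mathbf x_m$, the operators $Y^{\rm lo}_{m'aa'}$ are independent over $m'$. They satisfy $Y^{\rm lo}\le Y$ and $\|Y^{\rm lo}\|\le4\zeta^2$. Hence (14) and (17) give $\mathbb E\Lambda_m\preceq\delta$.

Two random words have joint type $\pi$ with probability $\preceq e^{-nI_\pi(X;X')}$. By compactness and lower semicontinuity, $\liminf_n\Theta_{r,z}(P_n)\ge\Theta_{r,z}(P)$. Subadditivity of $t\mapsto t^{1/r}$ and (15) therefore give

$$\big(\mathbb EZ_m^{1/r}\big)^r\preceq e^{-n(\Theta_{r,z}(P)-rR)}\le K^{-1}\delta^{z+1}.$$

By Markov's inequality, with probability at least $1/2$ both $\Lambda_m$ and $Z_m^{1/r}$ are at most four times their means. Some codebook thus contains $M$ such messages, and (20) gives $\epsilon_m\preceq\delta$ for each of them. Keep these messages, and add the unused POVM elements to one of them. ∎

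### 5.3. Proof of Theorem 9

If $\kappa>\widetilde E_{\rm sp}(R)$, then $R>\widetilde R_\infty$ and Proposition 10 applies. Now let $0\le\kappa<\widetilde E_{\rm sp}(R)$. In case (i), use (7) and Proposition 4(b).

In case (ii), choose $P$ with $\kappa<\widetilde E_{\rm sp}(R,P)$. Then $R<I(P,W)\le H(P)$. By Lemma 1(c), $Q^\flat_{1/2}(W_x\|W_{x'})=0$ for $x\ne x'$. Only the diagonal coupling has finite cost, so $\Theta_{r,\infty}(P)=rH(P)$ and $\widetilde E_{\rm ex}(R,P)=\infty$. Proposition 11 completes the proof. ∎

## 6. Symmetric Classical-Quantum Channels

As in [6], call $W$ *symmetric* if $\mathcal X=\{1,\dots,k\}$ and $W_x=\Upsilon^{x-1}W_1\Upsilon^{1-x}$ for a unitary $\Upsilon$ with $\Upsilon^k=\mathbb 1$. The function $I^\flat_\alpha(P)$ is then concave and invariant under cyclic shifts. So the uniform distribution $U$ maximizes it, and $\widetilde E_{\rm sp}(R)=\widetilde E_{\rm sp}(R,U)$.

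Assume $W_1>0$. Then $\widetilde R_\infty=0$, and the strictly convex function

$$F(V)=D(V\|W|U)+I(U,V)$$

has a unique minimizer $V^\star$. By (4), $F(V^\star)=C^\flat_{1/2}$. Put $\widetilde R_{\rm crit}=I(U,V^\star)$. For all $\alpha$, (4) gives

$$s\big(I^\flat_\alpha(U)-R\big)\le C^\flat_{1/2}-R+(s-1)(\widetilde R_{\rm crit}-R).\tag{21}$$

For $R\ge\widetilde R_{\rm crit}$, this shows that $\widetilde E_{\rm r}(R)=\widetilde E_{\rm sp}(R)$. For $R<\widetilde R_{\rm crit}$ it gives $\widetilde E_{\rm r}(R)=C^\flat_{1/2}-R$, which is smaller than $\widetilde E_{\rm sp}(R)$ by uniqueness of $V^\star$. Thus $\widetilde R_{\rm crit}$ is the critical rate of the weak exponent.

**Theorem 12** (Threshold below the Critical Rate). *Let $W$ be symmetric with full-rank outputs that do not all commute. There is $R_1$ with $0<R_1<\widetilde R_{\rm crit}$ such that $\widetilde E_{\rm sp}(R)$ is the threshold at every rate $R>R_1$.*

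*Proof.* We first show that the states $V_x^\star$ do not all commute. Each has full rank: otherwise $D(\cdot\|W|U)$ would have derivative $-\infty$ at $V^\star$ in the direction of $W$, while the convex function $I(U,\cdot)$ increases at most linearly. Put $\sigma^\star=\sum_xU(x)V_x^\star$. Each $V_x^\star$ minimizes $D(\cdot\|W_x)+D(\cdot\|\sigma^\star)$, so

$$\log W_x=2\log V_x^\star-\log\sigma^\star+c_x\mathbb 1$$

for some constant $c_x$. If the $V_x^\star$ commuted, so would the $W_x$. In particular, $\widetilde R_{\rm crit}>0$.

Next we prove

$$\Theta_{1,\infty}(U)>C^\flat_{1/2}.\tag{22}$$

Let $\pi$ attain $\Theta_{1,\infty}(U)$, and let $V_{xx'}$ be the state proportional to $e^{(\log W_x+\log W_{x'})/2}$. Then

$$-\log Q^\flat_{1/2}(W_x\|W_{x'})=\tfrac12D(V_{xx'}\|W_x)+\tfrac12D(V_{xx'}\|W_{x'}).$$

Consider $\Omega_{XX'B}=\sum_{x,x'}\pi(x,x')|xx'\rangle\langle xx'|\otimes V_{xx'}$. Let $V'$ and $V''$ be the channels it induces from $X$ and from $X'$ to $B$. By the chain rule,

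$$\mathbb E_\pi D(V_{XX'}\|W_X)+I(X;X')=D(V'\|W|U)+I(X';B)+I(X;X'|B).$$

Averaging this identity with the one obtained by exchanging $X$ and $X'$ gives

$$\Theta_{1,\infty}(U)=\tfrac12F(V')+\tfrac12F(V'')+I(X;X'|B).$$

If (22) fails, strong subadditivity forces $V'=V''=V^\star$ and $I(X;X'|B)=0$. The structure theorem of Hayden, Jozsa, Petz and Winter [25] then gives

$$\mathcal H=\bigoplus_j\mathcal L_j\otimes\mathcal R_j,\qquad\Omega=\bigoplus_jq_j\,\Omega^j_{X\mathcal L_j}\otimes\Omega^j_{\mathcal R_jX'}.$$

In block $j$, the operator $V'_x$ is a product with second factor $\Omega^j_{\mathcal R_j}$, and $V''_x$ is a product with first factor $\Omega^j_{\mathcal L_j}$. Since both equal $V_x^\star$, the $j$th block of $V_x^\star$ is a multiple of $\Omega^j_{\mathcal L_j}\otimes\Omega^j_{\mathcal R_j}$. So the $V_x^\star$ commute, a contradiction.

By (21) and (22), the inequality

$$\widetilde E_{\rm sp}(R)<\Theta_{1,\infty}(U)-R\le\widetilde E_{\rm ex}(R,U)$$

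holds at $R=\widetilde R_{\rm crit}$. By continuity it holds on an interval $(R_1,\widetilde R_{\rm crit}]$, where Propositions 10 and 11 give the threshold. Theorem 9(i) covers the higher rates. ∎

## 7. Conclusions

For classical codes, one exponent measures both the decay of the error and the change of measure that a code survives. For c-q channels at rates above $C^\flat_{1/2}$, the strong sphere-packing exponent measures the first and the weak exponent measures the second. The $\alpha$-$z$ Rényi divergences describe the entire trade-off between them. For the two classes in Theorems 9(ii) and 12, the weak exponent stays exact below its critical rate.

Our results concern exponents, and we have not determined prefactors. The threshold of a general channel at low rates also remains open; this question contains the classical reliability problem.

## Appendix A. Proof of Lemma 1

(a) Continuity and multiplicativity are immediate, and Hölder's inequality gives $Q_{\alpha,z}\le1$. By [26, Theorem 1.1], the map $\sigma\mapsto\operatorname{Tr}[(B^\dagger\sigma^pB)^{q/p}]$ is concave for $0<p\le q\le1$. Take $p=(1-\alpha)/z$, $q=1-\alpha$ and $B=\rho^{\alpha/2z}$.

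(b) For positive definite arguments, monotonicity is the Araki–Lieb–Thirring inequality and the limit is the Lie–Trotter formula [10]. The quantity $Q_{\alpha,z}(\rho+\eta\|\sigma+\eta)$ also decreases as $\eta\downarrow0$. The two limits are thus infima and can be exchanged. The claim for $I_{\alpha,z}$ follows because minimization over a compact set commutes with increasing limits of lower semicontinuous functions.

(c) The first identity is [27, Theorem 3.6]. Averaging over $P$ and minimizing over $\sigma$ gives the first part of (4). On the compact convex set of channels with $V_x\ll W_x$, the function $D(V\|W|P)+s(I(P,V)-R)$ is continuous in $(P,V)$, convex in $V$ and affine in $s$. Hence $I_\alpha^\flat$ is continuous in $P$, and the minimax theorem gives the second part of (4), which is the representation in [6]. ∎

## Appendix B. Proof of Lemma 3

(a) By Schur's lemma, $X=\bigoplus_\lambda X_\lambda\otimes\mathbb 1$. Hence

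$$\|X\|_{1/\alpha}\le\sum_\lambda f_\lambda^\alpha\operatorname{Tr}X_\lambda=\operatorname{Tr}[X\omega^{1-\alpha}].$$

(b) The number of diagrams $\lambda$ and the dimensions of the $\mathcal U_\lambda$ are polynomially bounded, and $f_\lambda^{-1}\preceq e^{-nH(\lambda/n)}$ [28, Section 6.2]. Put $\beta=(1-\alpha)/z$, and let $\sigma_\lambda$ be the diagonal state with spectrum $\lambda/n$.

On $\mathcal U_\lambda$, the operator $(\sigma_\lambda^\beta)^{\otimes n}$ has the eigenvalue $e^{-n\beta H(\lambda/n)}$ at the highest weight vector. Averaging over Haar-random unitaries $g$ therefore gives

$$\int(g\sigma_\lambda^\beta g^\dagger)^{\otimes n}\,dg\ge\frac{e^{-n\beta H(\lambda/n)}}{\dim\mathcal U_\lambda}\,\Gamma_\lambda.$$

Summing over $\lambda$ shows that $\omega^\beta\le e^{o(n)}\int(\sigma^\beta)^{\otimes n}d\mu(\sigma)$ for a probability measure $\mu$ on states. By monotonicity and convexity of the Schatten norm,

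$$Q_{\alpha,z}(W_{\mathbf x}\|\omega)=\big\|W_{\mathbf x}^{\frac\alpha{2z}}\omega^\beta W_{\mathbf x}^{\frac\alpha{2z}}\big\|_z^z\preceq\max_\sigma Q_{\alpha,z}(W_{\mathbf x}\|\sigma^{\otimes n})=e^{-n(1-\alpha)I_{\alpha,z}(P_n)}.$$

Finally, $P_n\ge(1-o(1))P$ and $D_{\alpha,z}\ge0$ imply $I_{\alpha,z}(P_n)\ge(1-o(1))I_{\alpha,z}(P)$. ∎
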